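# LIMITS OF THE ESTIMATION OF A REGRESSION FUNCTION UNDER A FIRST MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

## Summary

We study regression with an integrable response. At the points considered, the design density is positive and continuous, and the regression function and the joint density are continuous in the regressor. Three results are proved for arbitrary estimators.

1) For a known design, a functional of the regression function can be estimated consistently if and only if it is continuous in the $L_1$ distance.

2) If $\mathrm E(|Y|\mid X)\le B$, the smallest limiting mean square error that can be guaranteed at a point is exactly $B^2/16$. This remains true for infinitely differentiable conditional densities with all conditional moments finite.

3) Let the continuity conditions hold throughout an interval, and consider the estimators that are uniformly consistent there for bounded smooth models. Each of them can be made to fail at all points of a given Borel set if and only if the set lies in a null $F_\sigma$ set. With finite conditional variances, the null set must also be a $G_\delta$.

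## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are independent with common density $g(u)q(u,y)$, where $q$ is Borel and each $q(u,\cdot)$ is a probability density. Throughout, $g$ is fixed, and is continuous and positive on an open interval containing $I=[0,1]$. We fix $x\in I$, write $\nu(du)=g(u)\,du$, and call $q$ a *law*. Put

$$\eta(u)=\int y\,q(u,y)\,dy,\qquad a(u)=\int |y|\,q(u,y)\,dy,\qquad v(u)=\int y^2q(u,y)\,dy .$$

We use the following conditions:

(A) $a(u)<\infty$ for every $u$, and $\mathrm E|Y|<\infty$;

(C$_x$) $\eta$ and all the functions $q(\cdot,y)$ are continuous at $x$;

(V) $v(u)<\infty$ for every $u$.

Nadaraya [3] proved uniform strong consistency of the kernel regression estimator $\tilde\eta_n$ for bounded $Y$, under conditions on continuity, the kernel and the bandwidth. Noda [5] proposed to dispense with boundedness at a single point. He asserted that

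$$\tag{1.1}\tilde\eta_n(x)\to\eta(x)\quad\text{with probability one}$$

under (A) and (C$_x$), and that

$$\tag{1.2}\mathrm E[\tilde\eta_n(x)-\eta(x)]^2\to0$$

if (V) holds as well. He made the same assertions for an estimator that uses a known $g$. However, his argument applies Kolmogorov's criterion to sums whose terms change with $n$, and his bandwidth condition 2″, as printed, is met by no sequence tending to zero. One may therefore ask whether some other bandwidth, kernel or estimator has these properties, and if not, how much can be achieved.

The later theory for integrable responses does not answer this question. Stone [6] obtained universal consistency in $L_1(\nu)$. Devroye [7] and Greblicki, Krzyżak and Pawlak [9] obtained convergence in probability at almost every point. Almost sure versions were studied by Kozek, Leslie and Schuster [12] and, for modified estimators, by Algoet and Györfi [13]. These distribution-free theorems leave an unspecified null set of points.

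We show that no estimator satisfies (1.1) or (1.2) under the stated conditions, and we determine the extent of the failure.

- Under (A) and (C$_x$), with $g$ known, the consistently estimable functionals of $\eta$ are exactly the $L_1(\nu)$-continuous ones (Theorem 2.1).
- Under (A), (C$_x$) and $\sup a\le B$, with or without (V), the best possible replacement for the limit $0$ in (1.2) is $B^2/16$ (Theorem 3.1). The law is held fixed as $n\to\infty$.
- Theorem 4.1 characterizes the Borel sets on which failure cannot be avoided by estimators having Nadaraya's uniform consistency property. The answer depends on whether (V) is assumed.

Section 5 applies these results to the Sobolev classes used by Wahba [4] and Noda.

Hiding a change of mean in a rare large value goes back to Bahadur and Savage [1]. Topological criteria for estimability begin with Le Cam and Schwartz [2], and diagonal constructions against a given estimator are familiar from density estimation [8], [14]. The closest earlier result we know is due to Dembo and Peres [10]. They showed that two hypotheses on the mean of an integrable random vector can be told apart, with finitely many errors almost surely, exactly when they lie in disjoint open sets. Theorem 2.1 carries this phenomenon over to functionals of a regression function. We know of no earlier counterpart of Theorems 3.1 and 4.1.

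An *estimator* is a sequence of measurable functions $T_n$ of the first $n$ observations. It may depend on $g$. We call a law

- *smooth* if it satisfies (A), $q\in C^\infty(\mathbb R^2)$ and $\eta\in C_c^\infty(\mathbb R)$;
- *bounded* if $q(u,y)=0$ whenever $|y|$ exceeds some constant;
- *pure noise* if $\eta\equiv0$.

A law *has all conditional moments* if $\int|y|^tq(u,y)\,dy<\infty$ for every $u$ and every $t>0$. As in (V), these moments need not be locally bounded in $u$.

## 2. Existence of consistent estimators

All our lower bounds use one construction. Let $p$ be a symmetric $C^\infty$ probability density supported in $[-1,1]$, and put

$$D(y;\varepsilon,c,t)=\varepsilon\{p(y-c-t/\varepsilon)+p(y+c)-2p(y)\}.$$

Then

$$\tag{2.1}\int D\,dy=0,\qquad \int yD\,dy=t,\qquad \int|D|\,dy\le4\varepsilon .$$

A change of $t$ changes $D$ by at most $2\varepsilon$ in $L_1$.

Fix a real Borel function $\eta$, and set $\varepsilon_1=1/8$ and $n_0=0$. Stage $j=1,2,\dots$ consists of three steps. Every choice may depend on all earlier ones.

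1° Choose a real Borel function $\varphi_j$, and define $q_j$ by

$$q_j(u,\eta(u)+y)=p(y)+\sum_{i<j}\Delta_i(u,y)+D(y;\varepsilon_j,j,\varphi_j(u)).$$

2° Choose an integer $n_j>n_{j-1}$, and set $\varepsilon_{j+1}=\varepsilon_j/(8n_j)$.

3° Choose a real Borel function $\psi_j$ with $\nu\{\psi_j\ne\varphi_j\}\le1/n_j$, and set

$$\Delta_j(u,y)=D(y;\varepsilon_j,j,\psi_j(u))+D(y;\varepsilon_{j+1},-j,-\psi_j(u)).$$

Finally define

$$\tag{2.2}q(u,\eta(u)+y)=p(y)+\sum_{j\ge1}\Delta_j(u,y),\qquad \Psi(u)=\sum_{j\ge1}|\psi_j(u)|.$$

The second term of $\Delta_j$ cancels the mean of the first, but is too rare to be seen in $n_j$ observations. We write $\mathrm P_j,\mathrm E_j$ for sampling from $q_j$, and $\mathrm P,\mathrm E$ for sampling from $q$.

**LEMMA 2.1.** *The functions $q_j$ and $q$ are laws, with the following properties.*

(a) *The regression function of $q_j$ is $\eta+\varphi_j$. If $\Psi$ is finite everywhere, that of $q$ is $\eta$. Their conditional absolute means are at most, respectively,*

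$$|\eta|+2+2\sum_{i<j}|\psi_i|+|\varphi_j|\qquad\text{and}\qquad|\eta|+2+2\Psi .$$

(b) *For every event $G$ determined by the first $n_j$ observations, $|\mathrm P(G)-\mathrm P_j(G)|\le2\cdot8^{-j}$.*

(c) *If $\eta$ and the chosen functions are continuous at $x$, so are $q_j(\cdot,y)$ and $q(\cdot,y)$ for every $y$.*

(d) *Suppose that $\eta\equiv0$ and that the chosen functions are nonnegative members of $C_c^\infty$. Then each $q_j$ is a bounded smooth law, and $q\in C^\infty(\mathbb R^2)$. If at each $u$ only finitely many $\psi_j(u)$ are nonzero, then $q$ has all conditional moments.*

PROOF. We have $\varepsilon_j\le8^{-j}$, so the total weight subtracted from $p(y)$ is at most $4\sum8^{-j}=4/7$. Thus $q_j(u,\cdot)$ and $q(u,\cdot)$ are mixtures of translates of $p$.

The absolute mean of the mixture on the right of (2.2) is at most

$$1+\sum_j\{2j(\varepsilon_j+\varepsilon_{j+1})+2|\psi_j(u)|\}\le2+2\Psi(u).$$

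The bound for $q_j$ is obtained in the same way. Termwise integration and (2.1) now give (a).

For (b), observe that

$$\iint|q-q_j|\,dy\,d\nu\le\frac{2\varepsilon_j}{n_j}+8\sum_{i>j}\varepsilon_i\le\frac{4\varepsilon_j}{n_j}.$$

The probabilities of an event under the two $n_j$-fold products differ by at most $n_j/2$ times this quantity.

Since $|D|\le4\varepsilon\sup p$, the series in (2.2) converges uniformly. This proves (c).

In (d) the assertion about $q_j$ is immediate. Apart from constant multiples of $p(y)$, the translates occurring in $\Delta_j$ are centred at points of modulus at least $j$. Only finitely many of them meet a bounded range of $y$, so $q\in C^\infty$. The last assertion follows from $\sum_j j^t8^{-j}<\infty$. ∎

The positive direction needs only a standard truncated histogram.

**LEMMA 2.2.** *There is an estimator $\hat k_n$ such that $\int|\hat k_n-g\eta|\,du\to0$ with probability one for every law satisfying* (A).

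PROOF. Let $L=\lfloor n^{1/10}\rfloor$, and divide $[-L,L)$ into $2L^2$ intervals of length $1/L$. On each such interval $J$ put

$$\hat k_n=\frac Ln\sum_{i=1}^nY_i\,1\{|Y_i|\le L,\ X_i\in J\},$$

and put $\hat k_n=0$ elsewhere. Hoeffding's inequality gives

$$\mathrm P\Big\{\int_J|\hat k_n-\mathrm E\hat k_n|\,du>L^{-3}\Big\}\le2\exp(-n^{1/5}/2).$$

By the Borel–Cantelli lemma, $\|\hat k_n-\mathrm E\hat k_n\|_1\le2/L$ for all large $n$, with probability one.

Let $\Pi_L$ replace a function by its average on each interval, and by zero outside $[-L,L)$. These operators are $L_1$ contractions converging strongly to the identity. Hence

$$\|\mathrm E\hat k_n-g\eta\|_1\le\mathrm E[|Y|1\{|Y|>L\}]+\|\Pi_L(g\eta)-g\eta\|_1\to0 .\qquad∎$$

Let $\mathcal H$ be any nonempty set of $\nu$-integrable real Borel functions that are continuous at $x$. Give it the pseudometric $\rho(\eta,\eta')=\int|\eta-\eta'|\,d\nu$.

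**THEOREM 2.1.** *Let $\theta$ map $\mathcal H$ into a separable metric space $(S,d)$. The following statements are equivalent.*

(i) *Some estimator converges in probability to $\theta(\eta)$ for every law satisfying* (A), (C$_x$) *and $\eta\in\mathcal H$.*

(ii) *Some estimator converges with probability one to $\theta(\eta)$ for every law satisfying* (A) *and $\eta\in\mathcal H$.*

(iii) *$\theta$ is continuous on $(\mathcal H,\rho)$.*

PROOF. Clearly (ii) implies (i).

Assume (iii), and take a $\rho$-dense sequence $\eta^{(1)},\eta^{(2)},\dots$ in $\mathcal H$. Let $i_n$ be the least index minimizing $\|g\eta^{(i)}-\hat k_n\|_1$ over $i\le n$. By Lemma 2.2, with probability one,

$$\rho(\eta^{(i_n)},\eta)\le2\|\hat k_n-g\eta\|_1+\min_{i\le n}\rho(\eta^{(i)},\eta)\to0 .$$

Thus $\theta(\eta^{(i_n)})$ satisfies (ii).

Now let $T_n$ satisfy (i), and suppose that $\theta$ is discontinuous at $\eta$. There are $c>0$ and $\eta_j\in\mathcal H$ such that

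$$\rho(\eta_j,\eta)\le2^{-j},\qquad d(\theta(\eta_j),\theta(\eta))>2c .$$

Carry out the construction with $\varphi_j=\eta_j-\eta$. The set $N=\{\sum_j|\varphi_j|=\infty\}$ is $\nu$-null.

Suppose that $\psi_1,\dots,\psi_{j-1}$ are $\nu$-integrable and vanish near $x$. By Lemma 2.1, $q_j$ satisfies (A) and (C$_x$) and has regression function $\eta_j$. We may therefore choose $n_j$ so that

$$\mathrm P_j\{d(T_{n_j},\theta(\eta_j))<c\}\ge1-1/j .$$

Take an open interval $U_j\ni x$ with $\nu(U_j)\le1/n_j$. Set $\psi_j=0$ on $N\cup U_j$ and $\psi_j=\varphi_j$ elsewhere.

Then $\Psi$ is finite everywhere and $\int\Psi\,d\nu\le1$. Hence $q$ satisfies (A) and (C$_x$) and has regression function $\eta$. But Lemma 2.1(b) gives

$$\mathrm P\{d(T_{n_j},\theta(\eta))>c\}\to1,$$

contrary to (i). ∎

*Remark 2.1.* On $\mathcal H=C_c^\infty$, none of $\eta(x)$, $\sup_I\eta$ and $\int\eta^2d\nu$ is $\rho$-continuous, so none is estimable in this model. Taking for $\theta$ the identity map shows that the $L_1$ consistency of [6] cannot be improved to any strictly finer separable metric topology on $\mathcal H$. On the other hand, $\eta(x)$ is $\rho$-continuous, and hence estimable, if all members of $\mathcal H$ are nondecreasing.

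## 3. The limit of the mean square error

The laws constructed in the proof of Theorem 2.1 need not satisfy (V). We now show that (V) does not make $\eta(x)$ estimable, and we compute the error that remains.

Let $L_n=\lfloor n^{1/8}\rfloor$. For a Borel set $W$ and an integer $0\le s\le L_n$, put

$$\tag{3.1}Z_n^\pm(W,s)=\frac{\sum_{i\le n}1_W(X_i)\min(Y_i^\pm,s)}{\sum_{i\le n}1_W(X_i)},$$

where $y^\pm=\max(\pm y,0)$ and $0/0=0$.

**LEMMA 3.1.** *For all large $n$, let $\mathcal W_n$ be a nonrandom family of at most $n$ Borel sets, each of $\nu$-measure at least $n^{-1/8}$. For every law, with probability one,*

$$\max_{W\in\mathcal W_n}\ \max_{0\le s\le L_n}\big|Z_n^\pm(W,s)-\mathrm E[\min(Y^\pm,s)\mid X\in W]\big|\to0 .$$

PROOF. The variables $1_W(X)$ and $1_W(X)\min(Y^\pm,s)/L_n$ take values in $[0,1]$, and there are $O(n^2)$ of them. The sample mean of each differs from its expectation by more than $n^{-1/3}$ with probability at most $2\exp(-2n^{1/3})$. With probability one, no such deviation occurs for large $n$. The error of the ratio (3.1) is then at most $2L_nn^{-1/3}/\nu(W)\le2n^{-1/12}$. ∎

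For $B>0$, let $\mathcal Q_B$ be the class of laws satisfying (A), (C$_x$) and $\sup_ua(u)\le B$. Let $\mathcal Q_B^\infty$ consist of its smooth members having all conditional moments.

**THEOREM 3.1.** *For every class $\mathcal Q$ with $\mathcal Q_B^\infty\subset\mathcal Q\subset\mathcal Q_B$,*

$$\tag{3.2}\inf_{(T_n)}\ \sup_{q\in\mathcal Q}\ \limsup_{n\to\infty}\mathrm E[T_n-\eta(x)]^2=\frac{B^2}{16}.$$

*The infimum is attained by an estimator that uses $B$ but not $g$. For every law in $\mathcal Q_B$, this estimator satisfies*

$$\tag{3.3}\limsup_{n\to\infty}|T_n-\eta(x)|\le B/4\quad\text{with probability one}.$$

*No estimator of $\eta(x)$ is consistent in probability on $\mathcal Q_B^\infty$.*

PROOF. Since $|\eta(x)|\le B$, projecting an estimator onto $[-B,B]$ does not increase its error. After this projection, consistency in probability implies mean square consistency. The last assertion therefore follows from (3.2).

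**I. The lower bound.** First let $B>2$, and put $H=(B-2)/2$. Suppose that $|T_n|\le B$ and that, for some $c>0$,

$$\limsup_n\mathrm E[T_n-\eta(x)]^2<c^2\qquad\text{for every law in }\mathcal Q_B^\infty .$$

We use the construction of Section 2 with $\eta\equiv0$. The functions $\psi_j$ will belong to $C_c^\infty$, take values in $[0,H]$, vanish near $x$, and have disjoint supports.

At stage $j$, choose $\varphi_j\in C_c^\infty$ with $0\le\varphi_j\le H$ and $\varphi_j(x)=H$, whose support is disjoint from those of $\psi_1,\dots,\psi_{j-1}$. By Lemma 2.1, $q_j\in\mathcal Q_B^\infty$. Choose $n_j$ so that

$$\mathrm E_j[T_{n_j}-H]^2\le c^2 .$$

Then put $\psi_j=\chi_j\varphi_j$, where $\chi_j$ is a $C^\infty$ function with values in $[0,1]$ that vanishes near $x$ and satisfies $\nu\{\chi_j\ne1\}\le1/n_j$.

At each point at most one $\psi_j$ is nonzero, so $\Psi\le H$. By Lemma 2.1, $q$ is a pure noise law in $\mathcal Q_B^\infty$. As $T_n$ is bounded, part (b) of that lemma gives $\mathrm E[T_{n_j}-H]^2\le c^2+o(1)$. Consequently

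$$H\le(\mathrm E[T_{n_j}-H]^2)^{1/2}+(\mathrm ET_{n_j}^2)^{1/2}\le2c+o(1).$$

Let $e(B)^2$ denote the left side of (3.2) for $\mathcal Q=\mathcal Q_B^\infty$, with $e(B)\ge0$. We have shown that $e(B)\ge(B-2)/4$ for $B>2$. Rescaling $Y$ gives $e(\lambda B)=\lambda e(B)$ for all $\lambda,B>0$. Letting $\lambda\to\infty$, we obtain $e(B)\ge B/4$ for every $B>0$.

**II. The upper bound.** Let $W_n=[x-n^{-1/10},x+n^{-1/10}]$. Lemma 3.1 applies to $\mathcal W_n=\{W_n\}$. Put $b_n^\pm=Z_n^\pm(W_n,L_n)$, and let $\Gamma_n$ be the smallest closed interval containing the numbers

$$Z_n^+(W_n,s)-Z_n^-(W_n,s),\qquad s=0,\dots,L_n .$$

Both terms start from zero and are nondecreasing in $s$. Hence

$$\tag{3.4}\Gamma_n\subset[-b_n^-,b_n^+],\qquad \operatorname{length}(\Gamma_n)\le\max(b_n^+,b_n^-).$$

Define

$$T_n=\begin{cases}\text{the midpoint of }\Gamma_n,&\text{if }\max(b_n^+,b_n^-)\le B/2,\\ (3b_n^+-B)/2,&\text{if }b_n^+>B/2,\\ (B-3b_n^-)/2,&\text{otherwise.}\end{cases}$$

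Fix a law in $\mathcal Q_B$, and work on the event where the conclusion of Lemma 3.1 holds. By (C$_x$) and Scheffé's theorem, the functions

$$a_s^\pm(u)=\int\min(y^\pm,s)\,q(u,y)\,dy$$

are continuous at $x$. Thus $Z_n^\pm(W_n,s)\to a_s^\pm(x)$ for each fixed $s$. Since $a_s^+(x)-a_s^-(x)\to\eta(x)$ as $s\to\infty$,

$$\tag{3.5}\operatorname{dist}(\eta(x),\Gamma_n)\to0 .$$

Next, $2Y^\pm=|Y|\pm Y$ and $\eta$ is continuous at $x$. Lemma 3.1 therefore gives $2b_n^\pm\le B\pm\eta(x)+o(1)$, that is,

$$\tag{3.6}2b_n^+-B-o(1)\le\eta(x)\le B-2b_n^-+o(1).$$

In the first case of the definition of $T_n$, (3.4) and (3.5) bound the error by $B/4+o(1)$. In the second case, (3.4)–(3.6) give

$$2b_n^+-B-o(1)\le\eta(x)\le b_n^++o(1),$$

so the error is at most $(B-b_n^+)/2+o(1)\le B/4+o(1)$. The third case is symmetric. This proves (3.3).

Project $T_n$ onto $[-B,B]$. Then (3.3) still holds, and the reverse Fatou lemma gives the upper bound in (3.2). ∎

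*Remark 3.1.* Suppose that (A) and (C$_x$) hold and that $a$ is also continuous at $x$. Then, with probability one, for each $s$,

$$a_s^\pm(x)\le\liminf_n b_n^\pm\le\limsup_n b_n^\pm\le\{a(x)\pm\eta(x)\}/2 .$$

The left side tends to the right side as $s\to\infty$. Hence the truncated estimator $b_n^+-b_n^-$ is strongly consistent. For nonnegative responses $a=\eta$, so (A) and (C$_x$) suffice. The obstruction in Theorem 3.1 is cancellation between the two tails.

## 4. The sets on which convergence fails

We now estimate $\eta(u)$ for all $u\in I$. Call an estimator $T_n(\cdot)$ *regular* if

$$\sup_{u\in I}|T_n(u)-\eta(u)|\to0$$

in (outer) probability for every bounded smooth law. This is a weak form of the conclusion of Nadaraya's theorem.

Let $\mathcal N_1$ be the class of laws satisfying (A) and (C$_u$) for every $u\in I$. Let $\mathcal N_2$ consist of those that also satisfy (V). A set $E\subset I$ is *unavoidable* for a class if, for every regular estimator, the class contains a law under which $T_n(u)$ fails to converge in probability to $\eta(u)$ at every $u\in E$.

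In this section "null" refers to Lebesgue measure. A nonempty compact set $F\subset I$ is called *thick* if every open interval that meets $F$ meets it in a set of positive measure.

**LEMMA 4.1.** *For every thick set $F$ there is a regular estimator with the following properties. For each law in $\mathcal N_1$, it is strongly consistent at all points of some dense $G_\delta$ subset of $F$. For each law in $\mathcal N_2$, it is strongly consistent at all points of some nonempty relatively open subset of $F$.*

PROOF. For a positive integer $l$, let $J_l(u)$ be the open interval with centre $\lfloor lu\rfloor/l$ and radius $2/l$. Put

$$W_l(u)=\begin{cases}J_l(u)\cap F,&u\in F,\\ J_l(u)\cap I,&u\in I\setminus F.\end{cases}$$

For each $l$ there are finitely many such sets, all of positive $\nu$-measure. Choose $l_n\to\infty$ so slowly that Lemma 3.1 applies to them, and define

$$T_n(u)=Z_n^+(W_{l_n}(u),L_n)-Z_n^-(W_{l_n}(u),L_n).$$

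For a bounded smooth law, the truncation is eventually inactive and $\eta$ is uniformly continuous. Hence $T_n$ is regular.

For a law in $\mathcal N_1$, put $\tau_s(u)=\int(|y|-s)^+q(u,y)\,dy$. By Lemma 3.1 and the continuity of $\eta$, with probability one,

$$\tag{4.1}\limsup_n|T_n(u)-\eta(u)|\le\lim_{\delta\downarrow0}\ \sup\{\tau_s(w):w\in F,\ |w-u|<\delta\}$$

for all $u\in F$ and all positive integers $s$.

By Fatou's lemma, $\tau_s$ is lower semicontinuous on $I$. By (A), it decreases pointwise to zero as $s\to\infty$. For fixed $i$, the closed sets $\{u\in F:\tau_s(u)\le1/i\}$, $s=1,2,\dots$, therefore cover $F$. By Baire's theorem, the union $G_i$ of their relative interiors is dense in $F$. By (4.1), strong consistency holds on the dense $G_\delta$ set $\bigcap_iG_i$.

For a law in $\mathcal N_2$, the function $v$ is finite and lower semicontinuous on $I$. Baire's theorem shows that it is bounded on a nonempty relatively open subset of $F$. Since $\tau_s\le v/s$, (4.1) gives strong consistency there. ∎

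**LEMMA 4.2.** *For a nonempty set $E\subset I$, the following statements are equivalent.*

(a) *$E$ is contained in a null set that is both $F_\sigma$ and $G_\delta$.*

(b) *No nonempty subset of $E$ has thick closure.*

*If they hold, there are nonempty compact sets $K_i\subset C_i\subset I$, $i\ge1$, such that the $K_i$ cover $E$, each $C_i$ has null intersection with some neighbourhood of $K_i$, and*

$$\tag{4.2}\inf\{\operatorname{dist}(u,C_i):i\ge1,\ u\notin C_i\}>0\qquad\text{for every }u\in\mathbb R.$$

*Here $\inf\emptyset=\infty$.*

PROOF. Assume (a), with null set $N$. Let $F$ be the closure of a nonempty subset of $E$. Then $N\cap F$ is a dense $G_\delta$ in $F$, and is also a countable union of closed sets. By Baire's theorem, one of these closed sets has nonempty interior in $F$. That interior is null, so $F$ is not thick.

Assume (b). We choose open intervals $J_\alpha$ with rational endpoints by transfinite recursion. Given the earlier intervals, put

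$$R_\alpha=\mathbb R\setminus\bigcup_{\beta<\alpha}J_\beta,\qquad F_\alpha=\overline{E\cap R_\alpha}\subset R_\alpha .$$

If $F_\alpha$ is nonempty, (b) provides an interval $J_\alpha$ for which $F_\alpha\cap J_\alpha$ is nonempty and null. These intervals are distinct, so the recursion stops at a countable ordinal. When it stops, they cover $E$.

The set $N=\bigcup_\alpha(F_\alpha\cap J_\alpha)$ is a null $F_\sigma$ containing $E$. The sets $R_\alpha\cap J_\alpha$ partition $\bigcup_\alpha J_\alpha$. Thus

$$\mathbb R\setminus N=\Big(\mathbb R\setminus\bigcup_\alpha J_\alpha\Big)\cup\bigcup_\alpha\big((R_\alpha\cap J_\alpha)\setminus F_\alpha\big),$$

which is also an $F_\sigma$. This proves (a).

Write each $F_\alpha\cap J_\alpha$ as a countable union of nonempty compact sets, and list all of them, with repetitions if necessary, as $K_1,K_2,\dots$. Let $C_i$ be the corresponding $F_\alpha$. Then $J_\alpha$ is the required neighbourhood of $K_i$.

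Finally, the $F_\alpha$ decrease. If $u$ lies outside some $F_\alpha$, let $\alpha_0$ be the least such index. Every $C_i$ not containing $u$ is then a subset of $F_{\alpha_0}$. This proves (4.2). ∎

We shall also use the following theorem of Solecki [11]. *Given a family of closed subsets of a Polish space, every analytic set either is covered by countably many members of the family or contains a $G_\delta$ set that is not so covered.*

**THEOREM 4.1.**

(i) *A Borel set $E\subset I$ is unavoidable for $\mathcal N_1$ if and only if it is contained in a null $F_\sigma$ set.*

(ii) *An arbitrary set $E\subset I$ is unavoidable for $\mathcal N_2$ if and only if it is contained in a null set that is both $F_\sigma$ and $G_\delta$.*

*In both cases, the law defeating a given regular estimator can be taken to be smooth pure noise with $\sup a\le4$. In* (ii) *it can also be taken to have all conditional moments.*

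PROOF. We may assume that $E$ is nonempty.

**I. Necessity.** Suppose that the Borel set $E$ lies in no null $F_\sigma$. Solecki's theorem, applied to the closed null sets, gives a $G_\delta$ set $G\subset E$ with the same property.

Remove from $G$ every rational open interval $J$ for which $G\cap J$ lies in a null $F_\sigma$. The part removed lies in a null $F_\sigma$. Thus the remainder $G'$ is a nonempty $G_\delta$, and none of its nonempty relatively open subsets lies in a null $F_\sigma$.

It follows that $F=\overline{G'}$ is thick. Indeed, if an open interval $J$ meets $F$, then $F\cap J$ is an $F_\sigma$ containing the nonempty set $G'\cap J$, and so cannot be null.

Take the estimator of Lemma 4.1 for this $F$. For every law in $\mathcal N_1$ it is consistent on a dense $G_\delta$ subset of $F$. That subset meets $G'$, which is another dense $G_\delta$ in $F$. Hence $E$ is not unavoidable for $\mathcal N_1$.

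If the condition in (ii) fails, Lemma 4.2 gives a subset of $E$ with thick closure $F$. Every nonempty relatively open subset of $F$ meets $E$. By Lemma 4.1, $E$ is not unavoidable for $\mathcal N_2$.

**II. Sufficiency.** In case (i), cover $E$ by nonempty compact null sets $K_i\subset I$, and put $C_i=K_i$. In case (ii), take $K_i$ and $C_i$ from Lemma 4.2. Let $i(1),i(2),\dots$ take every positive integer value infinitely often.

Given a regular estimator, we use the construction of Section 2 with $\eta\equiv0$. Each $\psi_j$ will be a nonnegative member of $C_c^\infty$ whose support is disjoint from $C_{i(j)}$.

At stage $j$, write $i=i(j)$. Choose an open neighbourhood $U_j$ of $K_i$ such that

- every point of $U_j$ is within distance $1/j$ of $K_i$;
- $U_j\cap C_i$ is null;
- $U_j$ misses the supports of all earlier $\psi_l$ with $i(l)=i$.

The last requirement can be met because these supports are compact and miss $K_i$. Choose $\varphi_j\in C_c^\infty(U_j)$ with $0\le\varphi_j\le2^{-i}$ and $\varphi_j=2^{-i}$ on $K_i$.

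The law $q_j$ is bounded and smooth, with regression function $\varphi_j$. By regularity we can choose $n_j$, and an event of $\mathrm P_j$-probability at least $1-1/j$ determined by the first $n_j$ observations, on which

$$\tag{4.3}T_{n_j}(u)\ge2^{-i-1}\qquad\text{for all }u\in K_i .$$

The set $C_i\cap\operatorname{supp}\varphi_j$ is compact and null. Take a $C^\infty$ function $\chi_j$ with values in $[0,1]$ that vanishes near this set and satisfies $\nu\{\chi_j\ne1\}\le1/n_j$. Put $\psi_j=\chi_j\varphi_j$. This completes the stage.

For each $i$, the functions $\psi_j$ with $i(j)=i$ have disjoint supports. Hence $\Psi\le\sum_i2^{-i}=1$. By Lemma 2.1, $q$ is a smooth pure noise law with $\sup a\le4$.

If $u\in K_i$, then (4.3) and Lemma 2.1(b) give

$$\mathrm P\{T_{n_j}(u)\ge2^{-i-1}\}\to1$$

along the indices with $i(j)=i$. The estimator therefore fails at every point of $E$.

Finally, $\psi_j(u)\ne0$ implies $0<\operatorname{dist}(u,C_{i(j)})\le1/j$. In case (ii), (4.2) shows that for fixed $u$ this happens for only finitely many $j$. By Lemma 2.1(d), $q$ has all conditional moments. ∎

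*Remark 4.1.* Every compact null subset of $I$, including those of Hausdorff dimension one, is unavoidable for both classes. The set of rational points of $I$ is unavoidable for $\mathcal N_1$ but not for $\mathcal N_2$.

*Remark 4.2.* For $E=\{x\}$ no uniformity is needed. An estimator of $\eta(x)$ that is consistent for all bounded smooth laws becomes regular if, at the other points, we use the estimator of Lemma 4.1 with $F=I$. Every such estimator therefore fails at $x$ for some smooth pure noise law having all conditional moments. Truncating the responses or choosing the bandwidth from the data cannot prevent this.

## 5. The speed of convergence in Sobolev classes

Let $m\ge1$ be an integer, and let $1\le r\le\infty$ with $mr>1$. As in [4] and [5], let $W_r^{(m)}(M)$ consist of the functions $k$ whose derivatives of order less than $m$ are locally absolutely continuous and which satisfy $\|k^{(m)}\|_r\le M$.

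Noda's bounds on the speed of convergence use smoothness of both $g\eta$ and $gv$. The latter makes the conditional variance bounded near $x$. We determine what remains when the condition on $gv$ is dropped. For $M>0$, let $\mathcal S(M)$ be the class of laws satisfying (A), (C$_x$) and $g\eta\in W_r^{(m)}(M)$.

**THEOREM 5.1.** *Suppose that $g\in C^\infty(\mathbb R)$.*

(i) *For every $M$ there is an estimator of $\eta(x)$, depending on $M$ and $g$, that is strongly consistent on $\mathcal S(M)$.*

(ii) *No estimator of $\eta(x)$ is consistent in probability on $\bigcup_M\mathcal S(M)$, even if only smooth laws having all conditional moments are admitted.*

(iii) *For every $M$, every estimator $T_n$ and every positive sequence $c_n\to0$, there is a smooth law in $\mathcal S(M)$, having all conditional moments, under which $(T_n-\eta(x))/c_n$ is not bounded in probability.*

PROOF. (i) Let $\eta,\eta'$ be regression functions of laws in $\mathcal S(M)$, and put $k=g(\eta-\eta')$. Take a bounded, compactly supported kernel $K$ with integral one and with vanishing moments of orders $1,\dots,m-1$. Compare $k(x)$ with $\int K(t)k(x+ht)\,dt$. Taylor's formula and Hölder's inequality give, as in [4],

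$$|k(x)|\le h^{-1}\|K\|_\infty\,\rho(\eta,\eta')+CMh^{m-1/r}\qquad(h>0),$$

where $C$ depends only on $K$, $m$ and $r$. Since $m>1/r$ and $g(x)>0$, evaluation at $x$ is $\rho$-continuous on this set of regression functions. Theorem 2.1 applies.

(ii) Every smooth law has $g\eta\in C_c^\infty$, and so belongs to some $\mathcal S(M)$. The assertion follows from Theorem 3.1.

(iii) Suppose the contrary. Then $T_n$ is consistent for every bounded smooth law in $\mathcal S(M)$. Repeat the construction in part I of the proof of Theorem 3.1, now scaling $\varphi_j$ so that

$$0\le\varphi_j\le1,\qquad g\varphi_j\in W_r^{(m)}(M),\qquad H_j:=\varphi_j(x)>0 .$$

Then $q_j$ is a bounded smooth law in $\mathcal S(M)$. Choose $n_j$ so large that

$$c_{n_j}\le H_j/j,\qquad \mathrm P_j\{T_{n_j}>H_j/2\}\ge1-1/j .$$

The final law $q$ is smooth pure noise with all conditional moments, and hence belongs to $\mathcal S(M)$. By Lemma 2.1(b), $\mathrm P\{T_{n_j}/c_{n_j}>j/2\}\to1$. This is a contradiction. ∎

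*Remark 5.1.* In this model, a bound on the Sobolev radius must be known even to obtain consistency. By Remark 4.2, any estimator as in (i) is necessarily inconsistent for some bounded smooth law outside $\mathcal S(M)$.
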